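# The Optimality of Kernel Classifiers for Arbitrary Kernels and Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel classifiers are known to be minimax optimal on Sobolev spaces when the inputs have a regular density. For a general kernel and input distribution, the optimal rate has been unknown. We determine the minimax excess risk up to constant factors for every bounded kernel, every marginal and every sample size. The result holds for each interpolation smoothness $s$ above the embedding index, and for all $s\ge1$ without further assumptions. One kernel classifier attains this risk without knowing the marginal: ridge regression with a Gram matrix learned from the unlabeled inputs. We prove that the restriction on $s$ cannot be dropped from this guarantee. We also give a necessary and sufficient condition for the usual rate $n^{-s\beta/(2s\beta+2)}$ to be optimal, and a distribution on which all spectral algorithms lose a power of $n$.

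## 1 Introduction

We consider binary classification with a kernel. The data are $n$ independent copies of a pair $(X,Y)\in\mathcal X\times\{-1,1\}$. Write $\mu$ for the law of $X$ and $f^*(x)=\mathbb E[Y\mid X=x]$. A real function $\hat f$ predicts the label $\operatorname{sign}\hat f(x)$, where $\operatorname{sign}0=1$. Its error probability exceeds the Bayes error by

$$
\mathcal E(\hat f)=\frac12\int\big(|f^*|-f^*\operatorname{sign}\hat f\big)\,d\mu\ \le\ \int\min\{1,|\hat f-f^*|\}\,d\mu. \tag{1}
$$

Lai, Li, Huang and Lin [1] studied this excess risk when $f^*$ lies in an interpolation space $[\mathcal H]^s$ of a reproducing kernel Hilbert space (RKHS) $\mathcal H$. They showed that spectral algorithms achieve the rate $n^{-s\beta/(2s\beta+2)}$ if the eigenvalues decay like $j^{-\beta}$ and the embedding index is $1/\beta$. Their matching lower bound is built from disjoint smooth bumps and covers Sobolev spaces.

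A general RKHS need not contain bumps. Inputs may also have heavy tails or lie on sets of lower dimension. This leaves three questions. What is the optimal risk for a given kernel and marginal? Do spectral algorithms attain it? Can a single method attain it when the marginal is unknown?

The eigenvalues alone cannot answer these questions. By (1), classification errors are measured in $L^1$, so it matters where the eigenfunctions put their mass.

### 1.1 Our contribution

- $i)$ We give a variational formula for the minimax excess risk that is correct up to constants for each kernel, marginal and sample size (Theorem 3.1). It needs no eigenvalue decay, density or structure on $\mathcal X$.
- $ii)$ Our main result is that one kernel classifier attains this risk for all marginals at once (Theorem 3.2). It is therefore rate optimal even among methods that know $\mu$ exactly. Under an embedding bound of order $\alpha$, the guarantee holds for all $s>\alpha$, and no classifier has it for any $s<\alpha$ (Theorem 3.3). Not knowing $s$ costs at most an additive $\sqrt{\ln\ln n/n}$ (Corollary 5.1).
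- $iii)$ We show that the rate of [1] is minimax exactly when the eigenfunctions are delocalized (Theorem 4.1). The condition can fail even for Sobolev kernels (Proposition 4.2). When it fails, spectral algorithms can be polynomially suboptimal, even with oracle tuning (Theorem 4.3).

### 1.2 Related works

For kernel regression with squared error, lower bounds follow from the eigenvalue decay, and spectral algorithms attain them [2, 3, 4]. For classification, Yang [5] gave a sufficient condition under which classification and regression have the same rate, and checked it for classical smoothness classes. The lower bound of [1] adapts the Hölder construction of Audibert and Tsybakov [6]. The effect of input tails on nearest neighbor classification is studied in [7].

The closest work in method is the theory of minimax linear estimation on ellipsoids, where the estimator is obtained from a least favorable covariance [8]. Juditsky and Nemirovski [9] treat $\ell^p$ losses with $1\le p\le2$, up to logarithmic factors, for a known sensing matrix and Gaussian noise. Pathak, Wainwright and Xiao [10] give a variational formula for squared error under a general random design, with an estimator that depends on the design law. We use the same principle in Lemma A.1. The new difficulties are that a classifier only needs the sign of $f^*$, and that both the loss and the class $[\mathcal H]^s$ depend on the unknown marginal.

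Learning a Gram matrix under a trace constraint goes back to [11], where the criterion uses the labels. We take the leave-one-out argument from [12], and the device of adding the test point with label zero from [13]. Our lower bound uses the integration by parts behind the van Trees inequality [14].

Ben-David, Lu and Pál [15] asked whether knowledge of the marginal can save more than a constant factor. For some concept classes it can [16]. Theorems 3.2 and 3.3 address the corresponding question under kernel source conditions.

## 2 Preliminaries

Let $K$ be a measurable kernel on a measurable space $\mathcal X$, with separable RKHS $\mathcal H$ and $K(x,x)\le1$. The marginal $\mu$ is any probability measure.

### 2.1 Interpolation Space of RKHS

Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of the integral operator of $K$ on $L^2=L^2(\mu)$, which we assume is nonzero. Their sum is at most one. The orthonormal eigenfunctions $e_j$ can be chosen so that the $\sqrt{\lambda_j}e_j$ are orthonormal in $\mathcal H$. For $s>0$, the space $[\mathcal H]^s$ consists of the series $\sum_jc_je_j$ with finite norm, and its norm and kernel are

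$$
\Big\|\sum_jc_je_j\Big\|_{[\mathcal H]^s}^2=\sum_j\lambda_j^{-s}c_j^2,\qquad K_s(x,y)=\sum_j\lambda_j^se_j(x)e_j(y).
$$

We have $K_1(x,y)=K(x,y)$ for all $x,y$ outside a $\mu$-null set [17].

### 2.2 Spectral Algorithms

Put $K_x=K(x,\cdot)$ and $T_X=\frac1n\sum_iK_{X_i}\otimes K_{X_i}$. A spectral algorithm with parameter $\nu>0$ returns

$$
\hat f^{\,\mathrm{sp}}_\nu=\varphi_\nu(T_X)\,\frac1n\sum_iY_iK_{X_i}.
$$

We only require constants $E,F$ such that

$$
0\le\varphi_\nu(z)\le E\nu,\qquad|1-z\varphi_\nu(z)|\le\frac F{\nu z},\qquad 0<z\le1. \tag{2}
$$

Every filter allowed in [1] satisfies (2). Examples are gradient flow, ridge regression and spectral cut-off.

### 2.3 Kernel Classifiers: The Leverage Classifier

Let $\mathcal D_m$ be the set of positive semidefinite $m\times m$ matrices with trace at most one.

**Definition 1 (Leverage classifier).** Fix $s>0$. Given a test point $x$, put $X_0=x$ and $N=n+1$, and let

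$$
G=\frac1N\big(K(X_i,X_j)\big)_{i,j=0}^n,\qquad\Gamma=NG^s.
$$

For $\Theta\in\mathcal D_N$, set $Q_\Theta=\Gamma^{1/2}\Theta\Gamma^{1/2}$ and $S_\Theta=Q_\Theta(Q_\Theta+I)^{-1}$. Solve

$$
\hat\Psi=\max_{\Theta\in\mathcal D_N}\ \frac1N\sum_{i=0}^n\sqrt{(S_\Theta)_{ii}}. \tag{3}
$$

Let $\hat\Theta$ be the maximizer of least Frobenius norm and $S=S_{\hat\Theta}$. The output is

$$
\hat f_s(x)=\sum_{j=1}^nS_{0j}Y_j.
$$

The objective in (3) is concave by Lemma A.1. Hence $\hat\Theta$ is unique, and it is equivariant under permutations of the inputs.

The output is ridge regression with Gram matrix $Q_{\hat\Theta}$, where the test point receives the label zero. The number $(S_\Theta)_{ii}$ is a ridge leverage score. It is also the posterior variance at $X_i$ under a Gaussian prior with covariance $Q_\Theta$ and unit noise. Thus (3) selects the prior with the largest average posterior standard deviation, without using any labels.

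**Notations.** We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball and $|\cdot|_1$ for the $\ell^1$ norm. The symbols $\lesssim$ and $\asymp$ hide constants independent of $n$. For matrices they refer to the semidefinite order.

## 3 Main Results

### 3.1 Assumptions

**Assumption 1 (Source condition).** For some $s,B>0$, the function $f^*$ belongs to

$$
\mathcal F_s(\mu)=\{f:\ \|f\|_{[\mathcal H]^s}\le B,\ |f|\le1\ \ \mu\text{-a.e.}\}.
$$

**Assumption 2 (Embedding).** For some $\alpha\in(0,1]$ and $A\ge1$, we have $K_\alpha(x,x)\le A^2$ for $\mu$-almost all $x$.

Assumption 2 says that $[\mathcal H]^\alpha$ embeds in $L^\infty(\mu)$ with norm at most $A$ [3, Theorem 9]. The embedding index $\alpha_0$ is the infimum of the possible $\alpha$. The assumption always holds with $\alpha=A=1$, so it is a restriction only when we treat $s<1$.

### 3.2 Minimax optimality of kernel classifiers

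Our benchmark is the minimax risk for one fixed marginal,

$$
\mathcal R_n(\mu)=\inf_{\hat f}\ \sup_{f^*\in\mathcal F_s(\mu)}\mathbb E\,\mathcal E(\hat f).
$$

The infimum is over all learning methods, including those that know $\mu$, $s$ and $B$.

Call a finite family $g=(g_1,\dots,g_m)$ *admissible* if its members are orthogonal in $L^2$ and

$$
\max_i\|g_i\|_{L^2}^2\le\frac1n,\qquad\sum_i\|g_i\|_{[\mathcal H]^s}^2\le1.
$$

Define

$$
\Psi_n(\mu)=\sup_{g\text{ admissible}}\int\Big(\sum_ig_i(x)^2\Big)^{1/2}d\mu(x). \tag{4}
$$

**Theorem 3.1 (Lower Bound and Minimax Risk).** *Suppose that Assumption 2 holds and $s\ge\alpha$. For all $n\ge1$,*

$$
\frac{\min\{B,1/A\}}{640}\,\Psi_n(\mu)\ \le\ \mathcal R_n(\mu)\ \le\ (B+1)\,\Psi_n(\mu).
$$

If the square root in (4) were outside the integral, the supremum would depend only on the eigenvalues. With the square root inside, errors that concentrate on sets of small probability count for less.

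**Theorem 3.2 (Upper Bound).** *Suppose that Assumption 2 holds, and that $s>\alpha$ or $s=1$. For all $n\ge1$, the leverage classifier satisfies*

$$
\sup_{f^*\in\mathcal F_s(\mu)}\mathbb E\,\mathcal E(\hat f_s)\le C\big(\mathcal R_n(\mu)+n^{-1/2}\big).
$$

*Moreover, when $X_0,\dots,X_n$ are independent draws from $\mu$,*

$$
\mathbb E\hat\Psi+n^{-1/2}\asymp\mathcal R_n(\mu)+n^{-1/2}.
$$

*All constants depend only on $s,B,\alpha,A$. For $s\ge1$ they can be taken to depend only on $s$ and $B$.*

For a fixed kernel and marginal, the term $n^{-1/2}$ does not affect the rate. Indeed, the single function $\lambda_1^{s/2}e_1/\sqrt n$ is admissible, so $\mathcal R_n(\mu)\gtrsim n^{-1/2}$. The second statement shows that a statistic of the unlabeled inputs has, in expectation, the order of the minimax risk.

The next theorem shows that the threshold $\alpha$ cannot be lowered for any method.

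**Theorem 3.3 (Sharpness of the Threshold).** *Let $0<s<\alpha\le1$ and $A=B=1$. There is $\delta>0$ with the following property. For all large $n$, there are a kernel and a family $\mathcal M$ of marginals satisfying Assumption 2 such that*

$$
\max_{\mu\in\mathcal M}\mathcal R_n(\mu)\le3n^{-1/2},\qquad
\inf_{\hat f}\ \max_{\mu\in\mathcal M}\ \sup_{f^*\in\mathcal F_s(\mu)}\mathbb E\,\mathcal E(\hat f)\ge n^{-1/2+\delta}.
$$

## 4 Applications to Spectral Algorithms

In this section $K$ and $\mu$ are fixed and $n\to\infty$. We measure the spread of the leading eigenfunctions by

$$
\theta_m=\int\Big(\frac1m\sum_{j\le m}e_j^2\Big)^{1/2}d\mu\in(0,1].
$$

**Theorem 4.1 (Delocalization).** *Suppose that $\lambda_j\asymp j^{-\beta}$ and that Assumption 2 holds. Suppose also that one of the following holds:*

- *$s\ge\alpha$;*
- *$s>\alpha-1/\beta$, the set $\mathcal X\subset\mathbb R^d$ is bounded, and $K$ is Hölder continuous.*

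*Put $\gamma=s\beta/(2s\beta+2)$. Then*

$$
\mathcal R_n(\mu)\asymp n^{-\gamma}\quad\Longleftrightarrow\quad\inf_m\theta_m>0.
$$

*Whether or not this condition holds, $n^{-\gamma-(\alpha\beta-1)/(2s\beta+2)}\lesssim\mathcal R_n(\mu)\lesssim n^{-\gamma}$.*

For a Hölder kernel on a bounded set with $\alpha_0=1/\beta$, we can let $\alpha\downarrow1/\beta$. The exponent of [1] is then optimal for every $s>0$.

For dot-product kernels on a sphere and shift-invariant periodic kernels, with the uniform marginal, more is true. The sum of $e_j^2$ over each eigenspace is constant, so the eigenvalue decay gives $\sum_{j\le m}e_j^2\le Cm$. Hence $\alpha_0=1/\beta$ and $\theta_m\ge C^{-1/2}$. For Hölder kernels of these two types, the rate of [1] is minimax up to constants for every $s>0$.

Heavy tails change the answer, even for Sobolev kernels.

**Proposition 4.2 (Heavy-tailed inputs).** *Let $\mathcal H=H^r(\mathbb R^d)$ with an equivalent norm, $\beta_0=2r/d>1$ and $s=1$. Enumerate the unit lattice cubes as $I_1,I_2,\dots$. Suppose that the density of $\mu$ is uniformly comparable to $l^{-a}$ on $I_l$, where $1<a<\beta_0$. Then $\lambda_j\asymp j^{-a}$. If $a\ne(2\beta_0+1)/(\beta_0+2)$, then*

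$$
\mathcal R_n(\mu)\asymp n^{-\min\left\{\frac{\beta_0}{2\beta_0+2},\ \frac{2a-1}{2a+2}\right\}}.
$$

A multivariate Student distribution with $d(a-1)$ degrees of freedom is an example. The exponent is strictly larger than the value $a/(2a+2)$ suggested by the eigenvalues.

One might hope that spectral algorithms are always optimal and that only the eigenvalue bound is loose. This is false.

**Theorem 4.3 (Suboptimality of spectral algorithms).** *There are a kernel and a distribution with $\lambda_j\asymp j^{-3/2}$ and $\|f^*\|_{\mathcal H}\le1$ for which the following hold.*

1. *For $s=B=1$, we have $\mathcal R_n(\mu)\asymp n^{-2/5}$. In particular, $\mathbb E\,\mathcal E(\hat f_1)\lesssim n^{-2/5}$.*
2. *For each filter satisfying (2), there are constants $c,\nu_0>0$ such that, with probability tending to one,*

$$
\inf_{\nu\ge\nu_0}\mathcal E(\hat f^{\,\mathrm{sp}}_\nu)\ge c\,n^{-3/8}(\ln n)^{-3}.
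$$

In this example, one part of the input space needs strong smoothing and another needs weak smoothing, at comparable eigenvalues. A filter of the eigenvalues cannot provide both.

## 5 Adaptation to Smoothness

The estimation of $s$ is identified in [1] as a difficult problem. For the purpose of building a classifier, it can be avoided.

Let $n\ge16$ and $\ell=\lceil\ln n\rceil$. Train $\hat f_{k/\ell}$ for $k=1,\dots,\ell^2$ on the first $\lceil n/2\rceil$ observations. Let $\hat f_{\rm ad}$ be the one that makes the fewest mistakes on the remaining observations. This rule uses only the kernel and the data.

**Corollary 5.1.** *Under the conditions of Theorem 3.2,*

$$
\sup_{f^*\in\mathcal F_s(\mu)}\mathbb E\,\mathcal E(\hat f_{\rm ad})\le C\Big(\mathcal R_n(\mu)+\sqrt{\frac{\ln\ln n}n}\Big),
$$

*where $C$ depends only on $s,B,\alpha,A$.*

**Limitations.** The classifier solves one concave program for each test point, and our analysis uses its exact solution. For $s<\alpha$, the bound $\mathcal R_n\le(B+1)\Psi_n$ and the lower bound of Lemma A.3 remain valid, but we do not claim that they match in general. Theorem 3.2 leaves the endpoint $s=\alpha<1$ open. We impose no margin condition.

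## 6 Discussion

Formula (4) gives the difficulty of classification for an arbitrary kernel and marginal, when $[\mathcal H]^s$ consists of bounded functions. Above the embedding index, a ridge classifier attains this risk once its Gram matrix is fitted to the inputs, and unlimited unlabeled data cannot improve the rate. The known rate of spectral algorithms is optimal precisely when the eigenfunctions are delocalized. It would be useful to find a cheaper rule with the guarantee of Theorem 3.2, and to learn whether feature learning in neural networks makes a similar correction to the tangent kernel.

## Appendix

We prove two auxiliary lemmas in A.1, the upper bounds in A.2, the lower bounds in A.3, and the results of Section 4 in A.4. In A.1 and A.2, constants depend only on $s,B,\alpha,A$.

### A.1 Some bounds

#### A.1.1 The least favorable covariance

Let $\mu'$ be a probability measure, $\phi$ a bounded measurable map into $\mathbb R^m$, and $t>0$. Put $\Sigma=\int\phi\phi^\top d\mu'$. For $\Theta\in\mathcal D_m$, define

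$$
P=\Theta(I+t\Sigma\Theta)^{-1},\qquad\sigma(x)^2=\phi(x)^\top P\phi(x),
$$

$$
a_x(y)=t\,\phi(x)^\top P\phi(y),\qquad\rho(x)=\phi(x)-\int a_x\phi\,d\mu'.
$$

Since $P=\Theta^{1/2}(I+t\Theta^{1/2}\Sigma\Theta^{1/2})^{-1}\Theta^{1/2}$, we have $0\preceq P\preceq\Theta$. Also $\rho=(I+t\Sigma\Theta)^{-1}\phi$, and hence $\Theta\rho=P\phi$.

**Lemma A.1.**

*(a) We have*

$$
\sigma(x)^2=\min_{a\in L^2(\mu')}\Big\{\Big|\Theta^{1/2}\Big(\phi(x)-\int a\phi\,d\mu'\Big)\Big|^2+\frac1t\|a\|_{L^2(\mu')}^2\Big\},
$$

*and the minimum is attained at $a_x$. In particular, $\sigma(x)$ is concave in $\Theta$, and both $\rho(x)^\top\Theta\rho(x)$ and $\|a_x\|^2_{L^2(\mu')}/t$ are at most $\sigma(x)^2$.*

*(b) $\int|\rho|^2d\mu'\le\operatorname{tr}\Sigma$.*

*(c) If $\Theta$ maximizes $\int\sigma\,d\mu'$ over $\mathcal D_m$, then $\int|\langle\rho,u\rangle|\,d\mu'\le\int\sigma\,d\mu'$ for all $u\in\mathbb B$.*

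*(d) If $\mu'=\mu$, $t=n$ and $\phi=(\lambda_j^{s/2}e_j)_{j\le m}$, then $\int\sigma\,d\mu\le\Psi_n$.*

*Proof.* (a) The objective is a convex quadratic in $a$. Its stationarity equation at $a_x$ reads $a_x(y)/t=\phi(y)^\top\Theta\rho(x)$, which holds. The value there is

$$
\rho^\top\Theta\rho+t\rho^\top\Theta\Sigma\Theta\rho=\rho^\top\Theta\phi=\sigma^2.
$$

Thus $\sigma^2$ is a minimum of affine functions of $\Theta$. It is concave, and so is its square root.

(b) The integral is the squared Frobenius norm of

$$
(I+t\Sigma\Theta)^{-1}\Sigma^{1/2}=\Sigma^{1/2}(I+t\Sigma^{1/2}\Theta\Sigma^{1/2})^{-1},
$$

and the last factor is a contraction.

(c) Let $\sigma_\varepsilon$ correspond to $(1-\varepsilon)\Theta+\varepsilon uu^\top\in\mathcal D_m$. The differential of $P$ is $dP=(I+t\Theta\Sigma)^{-1}d\Theta\,(I+t\Sigma\Theta)^{-1}$. Therefore

$$
\frac d{d\varepsilon}\sigma_\varepsilon^2\Big|_{\varepsilon=0}=\langle\rho,u\rangle^2-\rho^\top\Theta\rho\ge\langle\rho,u\rangle^2-\sigma^2.
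$$

The quotients $(\sigma_\varepsilon-\sigma)/\varepsilon$ are at least $-\sigma$ by concavity. Their integrals are nonpositive by maximality. Their lower limit is at least $\frac12(\langle\rho,u\rangle^2/\sigma-\sigma)$, with the conventions $0/0=0$ and $c/0=\infty$ for $c>0$. Fatou's lemma gives

$$
\int\frac{\langle\rho,u\rangle^2}\sigma\,d\mu'\le\int\sigma\,d\mu'.
$$

The Cauchy–Schwarz inequality now gives (c).

(d) The matrix $P^{1/2}\Sigma P^{1/2}$ has the same eigenvalues as $\Sigma\Theta(I+n\Sigma\Theta)^{-1}$, and these lie in $[0,1/n]$. Let $w_i$ be an orthonormal basis of its eigenvectors, and put $g_i=\langle P^{1/2}w_i,\phi\rangle$. These functions are orthogonal in $L^2$ with squared norms at most $1/n$. Moreover, $\sum_i\|g_i\|^2_{[\mathcal H]^s}=\operatorname{tr}P\le1$ and $\sum_ig_i^2=\sigma^2$. ∎

#### A.1.2 Powers of the Gram matrix

Let $X_0,\dots,X_n$ be independent draws from $\mu$. Put $G_t=\frac1N(K_t(X_i,X_j))_{i,j}$, so that $G_1=G$ almost surely, and put $\Gamma_*=NG_s$. The matrix $\Gamma_*$ describes the source condition on the sample, but it depends on $\mu$. The next lemma compares it with the observable matrix $\Gamma=NG^s$.

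**Lemma A.2.** *Under the conditions of Theorem 3.2, there are an event $\Omega$ and a variable $W\ge0$, both determined by the inputs, with $\mathbb P(\Omega^c)\le C/N$ and $\mathbb E[W^2\mid X_i]\le C$ for every $i$. On $\Omega$,*

$$
\Gamma^{1/2}\mathbb B\subset C\,\Gamma_*^{1/2}\mathbb B+W\mathbb B,\qquad
\Gamma_*^{1/2}\mathbb B\subset C\,\Gamma^{1/2}\mathbb B+W\mathbb B.
$$

We use three standard facts.

- *Löwner–Heinz* [19]: if $0\preceq M\preceq M'$ and $0<p\le1$, then $M^p\preceq(M')^p$.
- *Schur* [19]: entrywise multiplication by a positive semidefinite matrix with unit diagonal does not increase the operator norm.
- *Bernstein* [18, Theorem 7.3.1]: let $Z_i$ be independent centered symmetric matrices with $\|Z_i\|\le b$ and $\sum_i\mathbb EZ_i^2\preceq V$. For $y\ge\|V\|^{1/2}+b/3$,

$$
\mathbb P\Big(\Big\|\sum_iZ_i\Big\|>y\Big)\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{y^2/2}{\|V\|+by/3}\Big).
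$$

*Proof of Lemma A.2.* By comparing support functions, it suffices to prove

$$
|\Gamma^{1/2}v|\le C|\Gamma_*^{1/2}v|+W|v|\quad\text{for all }v,
$$

and the same inequality with the two matrices exchanged. For $s=1$ the matrices are equal.

**Case $\alpha<s\le2$.** Put $\lambda=N^{-1/s}$, $d_j=\min\{\lambda_j/\lambda,1\}^{\alpha/2}$ and $z(x)=(d_je_j(x))_j$. Then $|z|^2\le b:=A^2N^{\alpha/s}$. Also $\mathbb Ezz^\top=\operatorname{diag}(d_j^2)\preceq I$, and this operator has trace at most $b$. Define

$$
\Omega=\Big\{\Big\|\frac1N\sum_iz(X_i)z(X_i)^\top-\mathbb Ezz^\top\Big\|\le\frac12\Big\}.
$$

Apply Bernstein's inequality to finitely many coordinates with $V=Nb\operatorname{diag}(1,d_2^2,d_3^2,\dots)$, and let the number of coordinates grow. This gives

$$
\mathbb P(\Omega^c)\le8(1+b)e^{-N/(10b)}\le C/N.
$$

The first bound is trivial if $N<6b$, and the second uses $\alpha<s$.

Work on $\Omega$. Let $v_j=N^{-1/2}(e_j(X_i))_i$, so that $G_t=\sum_j\lambda_j^tv_jv_j^\top$. Let $U$ have as columns the $v_j$ with $\lambda_j\ge\lambda$, in order, and let $\Lambda$ be the diagonal matrix of these eigenvalues. Then $\frac12I\preceq U^\top U\preceq\frac32I$. For $t\ge\alpha$,

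$$
0\preceq G_t-U\Lambda^tU^\top\preceq\lambda^t\sum_jd_j^2v_jv_j^\top\preceq\tfrac32\lambda^tI. \tag{5}
$$

Write $U=OR$, where $O$ has orthonormal columns and $R$ is upper triangular. Both $R$ and $R^{-1}$ have norm at most $\sqrt2$. Put $\tilde G=O\Lambda O^\top$, or $\tilde G=0$ if $U$ has no columns.

Because $R$ is upper triangular and the eigenvalues decrease, $R_t=\Lambda^{-t/2}R\Lambda^{t/2}$ is the entrywise product of $R$ with the matrix

$$
\big(e^{-t|\ln\lambda_i-\ln\lambda_j|/2}\big)_{i,j}.
$$

This is a Gram matrix of the Laplace kernel, so $\|R_t\|\le\sqrt2$ by Schur's theorem. The same argument applied to $R^{-1}$ gives $\|R_t^{-1}\|\le\sqrt2$. Since $U\Lambda^tU^\top=O\Lambda^{t/2}R_tR_t^\top\Lambda^{t/2}O^\top$, we obtain

$$
\tfrac12\tilde G^t\preceq U\Lambda^tU^\top\preceq2\tilde G^t\qquad(t>0). \tag{6}
$$

By (5) and (6), $G_s+\lambda^sI\asymp\tilde G^s+\lambda^sI$.

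Next, (5) with $t=1$ gives $\big||Gv|-|U\Lambda U^\top v|\big|\le\frac32\lambda|v|$. By (6) with $t=2$,

$$
|U\Lambda U^\top v|^2\asymp v^\top U\Lambda^2U^\top v\asymp|\tilde Gv|^2.
$$

Hence $G^2+\lambda^2I\asymp\tilde G^2+\lambda^2I$. The Löwner–Heinz inequality with exponent $s/2$ gives $G^s+\lambda^sI\asymp\tilde G^s+\lambda^sI$. As $\lambda^s=1/N$, we conclude that $\Gamma+I\asymp\Gamma_*+I$. We may take $W$ constant.

**Case $s>2$.** Define $J:\mathcal H\to\mathbb R^N$ by $Jf=N^{-1/2}(f(X_i))_i$. Put $\hat T=J^*J$, $T=\mathbb E\hat T$ and $p=(s-1)/2>1/2$. Then $G^s=J\hat T^{2p}J^*$ and $G_s=JT^{2p}J^*$. Therefore

$$
\big||G^{s/2}v|-|G_s^{1/2}v|\big|\le\|(\hat T^p-T^p)J^*\|\,|v|=\|(\hat T^p-T^p)\hat T^{1/2}\|\,|v|.
$$

For $y,z\in[0,1]$, we have $|y^p-z^p|\sqrt y\le s|y-z|$. For $p\ge1$ this follows from the mean value theorem. For $p<1$ it follows from $|y^p-z^p|\le y^{p-1}|y-z|$.

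Evaluate matrix entries between an eigenbasis of $\hat T$ and an eigenbasis of $T$. The scalar inequality gives

$$
\|(\hat T^p-T^p)\hat T^{1/2}\|_{\rm HS}\le s\|\hat T-T\|_{\rm HS}.
$$

Take $W=s\sqrt N\|\hat T-T\|_{\rm HS}$, with no exceptional event. The operator $\hat T-T$ is an average of $N$ independent centered terms of Hilbert–Schmidt norm at most two. Hence $\mathbb E[W^2\mid X_i]\le4s^2$. ∎

### A.2 Upper bound on excess risk

*Proof of the upper bound in Theorem 3.1.* In the setting of Lemma A.1(d), take a maximizing $\Theta$ and put $\hat f(x)=\frac1n\sum_ja_x(X_j)Y_j$. Its variance is at most $\|a_x\|_{L^2}^2/n\le\sigma(x)^2$.

Write $f^*=\langle u,\phi\rangle+h$, where $|u|\le B$ and $h$ is orthogonal to $e_1,\dots,e_m$. Then $f^*-\mathbb E\hat f=\langle\rho,u\rangle+h$. By (1) and Lemma A.1(c,d),

$$
\mathbb E\,\mathcal E(\hat f)\le(B+1)\Psi_n+B\lambda_{m+1}^{s/2}.
$$

Let $m\to\infty$, or use all eigenfunctions if there are finitely many. ∎

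*Proof of Theorem 3.2.* Apply Lemma A.1 to the uniform measure on $\{0,\dots,n\}$, with $t=N$ and $\phi(i)=\Gamma^{1/2}\delta_i$, where $\delta_i$ is the $i$-th coordinate vector. In this case $\Gamma^{1/2}P\Gamma^{1/2}=S_\Theta$. Parts (a) and (c) become

$$
S_{ii}=\min_{w\in\mathbb R^N}\big\{(\delta_i-w)^\top Q_{\hat\Theta}(\delta_i-w)+|w|^2\big\}, \tag{7}
$$

$$
\frac1N|(I-S)z|_1\le\hat\Psi\qquad\text{for all }z\in\Gamma^{1/2}\mathbb B. \tag{8}
$$

**Step 1: the risk is controlled by $\hat\Psi$.** Let $(X_0,Y_0)$ be an independent observation, and put $\mathbf f=(f^*(X_i))_{i=0}^n$. By (1), exchangeability and equivariance,

$$
\mathbb E\,\mathcal E(\hat f_s)\le\mathbb E\,\frac1N\sum_i\min\Big\{1,\Big|\sum_{j\ne i}S_{ij}Y_j-\mathbf f_i\Big|\Big\}.
$$

The expression inside the absolute value equals

$$
-\big((I-S)\mathbf f\big)_i+\Big[\sum_{j\ne i}S_{ij}(Y_j-\mathbf f_j)-S_{ii}\mathbf f_i\Big].
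$$

Given the inputs, the bracket has second moment at most $(S^2)_{ii}\le S_{ii}$. The brackets therefore contribute at most $\hat\Psi$ to the conditional mean.

The source condition and Cauchy–Schwarz give $|\langle\mathbf f,v\rangle|\le B|\Gamma_*^{1/2}v|$ for all $v$. Thus $\mathbf f\in B\,\Gamma_*^{1/2}\mathbb B$. On $\Omega$, Lemma A.2, (8) and $\|I-S\|\le1$ give

$$
\frac1N|(I-S)\mathbf f|_1\le CB\hat\Psi+\frac{BW}{\sqrt N}.
$$

Adding $\mathbb P(\Omega^c)$, we obtain

$$
\mathbb E\,\mathcal E(\hat f_s)\le C\big(\mathbb E\hat\Psi+n^{-1/2}\big). \tag{9}
$$

**Step 2: a competitor built from $\mu$.** Choose $m$ with $\sum_{j>m}\lambda_j^s\le N^{-2}$. From now on, $\phi,\sigma,a_x,\rho$ refer to the setting of Lemma A.1(d) with a maximizing $\Theta$. Note that $|\phi|\le A$ almost everywhere.

Let $\Phi$ be the matrix with rows $\phi(X_i)^\top$. The matrix $\Gamma_*-\Phi\Phi^\top$ is positive semidefinite and has expected trace at most $1/N$. By Markov's inequality, it is bounded by $I$ with probability at least $1-1/N$. So there is an event $\Omega'$ of probability at least $1-C/N$ on which

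$$
\Gamma^{1/2}\mathbb B\subset C\,\Phi\mathbb B+W'\mathbb B,\qquad W'=W+C. \tag{10}
$$

Define $\bar S_{ij}=a_{X_i}(X_j)/n$ for $j\ne i$, and $\bar S_{ii}=0$. Let $\bar S_i$ be the $i$-th row, and write

$$
\phi(X_i)-\sum_j\bar S_{ij}\phi(X_j)=\rho(X_i)+\zeta_i.
$$

Given $X_i$, the vector $\zeta_i$ is a centered average of $n$ independent terms. Lemma A.1(a) gives

$$
\mathbb E\big[|\bar S_i|^2\mid X_i\big]\le\sigma(X_i)^2,\qquad\mathbb E\big[|\zeta_i|^2\mid X_i\big]\le A^2\sigma(X_i)^2. \tag{11}
$$

**Step 3: $\hat\Psi$ is controlled by $\Psi_n$.** Given the inputs, let $\xi$ be a centered Gaussian vector with covariance $\hat\Theta$. Then $\mathbb E_\xi|\xi|\le1$. Taking $w=\bar S_i$ in (7) gives

$$
\sqrt{S_{ii}}\le\sqrt{\pi/2}\ \mathbb E_\xi\big|\big((I-\bar S)\Gamma^{1/2}\xi\big)_i\big|+|\bar S_i|.
$$

Averaging over $i$, we get

$$
\hat\Psi\le\sqrt{\pi/2}\sup_{z\in\Gamma^{1/2}\mathbb B}\frac1N|(I-\bar S)z|_1+\frac1N\sum_i|\bar S_i|.
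$$

On $\Omega'$, the inclusion (10) bounds the supremum by

$$
C\sup_{u\in\mathbb B}\frac1N\sum_i|\langle\rho(X_i),u\rangle|+\frac CN\sum_i|\zeta_i|+\frac{W'}{\sqrt N}+\frac{W'}N\sum_i|\bar S_i|. \tag{12}
$$

For the first term, use symmetrization and the contraction principle [20], with independent random signs $\epsilon_i$. Together with Lemma A.1(b,c,d), they give

$$
\mathbb E\sup_{u\in\mathbb B}\frac1N\sum_i|\langle\rho(X_i),u\rangle|
\le\sup_{u\in\mathbb B}\int|\langle\rho,u\rangle|\,d\mu+2\,\mathbb E\Big|\frac1N\sum_i\epsilon_i\rho(X_i)\Big|
\le\Psi_n+\frac{2A}{\sqrt N}.
$$

By (11) and Cauchy–Schwarz conditionally on $X_i$, each of $|\zeta_i|$, $|\bar S_i|$ and $W'|\bar S_i|$ has mean at most $C\int\sigma\,d\mu\le C\Psi_n$. Also $\mathbb EW'\le C$. This bounds the other terms of (12). Since $\hat\Psi\le1$ outside $\Omega'$,

$$
\mathbb E\hat\Psi\le C\big(\Psi_n+n^{-1/2}\big). \tag{13}
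$$

Finally, combine (9), (13) and the lower bound of Theorem 3.1, which is proved in A.3:

$$
\mathcal R_n\le\sup_{f^*}\mathbb E\,\mathcal E(\hat f_s)\lesssim\mathbb E\hat\Psi+n^{-1/2}\lesssim\Psi_n+n^{-1/2}\lesssim\mathcal R_n+n^{-1/2}.
$$

This proves both statements. ∎

*Proof of Corollary 5.1.* We may assume $s\le\ell$, since otherwise $n$ is bounded in terms of $s$. Let $n_1=\lceil n/2\rceil$ and $N=n_1+1$. Choose a grid value $s'\in[s,s+1/\ell]$. For $z\in[0,1]$,

$$
z^{s'}\le z^s\le e^{1/s}z^{s'}+1/N,
$$

because $z^s\ge1/N$ implies $z^{s-s'}\le N^{1/(s\ell)}\le e^{1/s}$.

So Lemma A.2 remains true with $NG^{s'}$ in place of $\Gamma$. Steps 1–3 use $\Gamma$ only through that lemma and equivariance. They give

$$
\mathbb E\,\mathcal E(\hat f_{s'})\lesssim\Psi_{n_1}+n^{-1/2}.
$$

Rescaling an admissible family shows that $\Psi_{n_1}\le\sqrt2\,\Psi_n\lesssim\mathcal R_n$. By Hoeffding's inequality, selection among $\ell^2$ classifiers on the independent second half adds at most $C\sqrt{\ln\ell/n}$ to the expected risk. ∎

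### A.3 Minimax lower bounds

**Lemma A.3.** *Let $s>0$, let $g$ be admissible, and let $\xi$ be a standard Gaussian vector. If $\omega=\mathbb E\|\langle\xi,g\rangle\|_{L^\infty(\mu)}$ is finite, then*

$$
\mathcal R_n(\mu)\ge\frac{\min\{1,B,1/\omega\}}{640}\int|g|\,d\mu.
$$

*Proof.* Put $\varepsilon=\min\{1,B,1/\omega\}/80$ and $f_\xi=\varepsilon\langle\xi,g\rangle$. Fix a smooth function $\chi$ with $|\chi|\le\frac12$, $|\chi'|\le1$ and $\chi(t)=t$ for $|t|\le\frac14$. Given $\xi$, generate the data with regression function $\chi\circ f_\xi$.

By admissibility, the Fisher information of the sample in a direction $v$ is

$$
n\int\frac{\chi'(f_\xi)^2\,\varepsilon^2\langle v,g\rangle^2}{1-\chi(f_\xi)^2}\,d\mu\le\frac43\varepsilon^2|v|^2.
$$

Fix a learning method and a point $x$, and let $h_x(\xi)=\mathbb E[\operatorname{sign}\hat f(x)\mid\xi]$. The $g_i$ are essentially bounded, so we may differentiate the likelihood under the integral. Cauchy–Schwarz gives $|\partial_vh_x|\le\sqrt{4/3}\,\varepsilon|v|$.

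Gaussian integration by parts gives $\mathbb E[\langle\xi,v\rangle h_x(\xi)]=\mathbb E\,\partial_vh_x(\xi)$. Taking $v=g(x)$, we obtain

$$
\frac12\mathbb E\big[|f_\xi(x)|-f_\xi(x)\operatorname{sign}\hat f(x)\big]
\ge\frac\varepsilon2\Big(\sqrt{2/\pi}-\sqrt{4/3}\,\varepsilon\Big)|g(x)|\ge\frac38\varepsilon|g(x)|. \tag{14}
$$

Let $\mathcal N$ be the event that $\|f_\xi\|_{[\mathcal H]^s}>B$ or $\|f_\xi\|_{L^\infty}>\frac14$. Markov's inequality gives $\mathbb P(\mathcal N)\le\frac1{80}+\frac4{80}=\frac1{16}$. The contribution of $\mathcal N$ to the left side of (14) is at most

$$
\mathbb E\big[|f_\xi(x)|\mathbf 1_{\mathcal N}\big]\le\tfrac14\varepsilon|g(x)|.
$$

Outside $\mathcal N$, the regression function is $f_\xi$ itself and belongs to $\mathcal F_s(\mu)$. Integrate over $x$ and use the identity in (1). The worst-case risk is at least $\frac\varepsilon8\int|g|\,d\mu$. ∎

*Proof of the lower bound in Theorem 3.1.* For $s\ge\alpha$, we have $\|f\|_{L^\infty}\le A\|f\|_{[\mathcal H]^s}$. Hence $\omega\le A$ for every admissible family. Apply Lemma A.3 and take the supremum. ∎

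*Proof of Theorem 3.3.* Put

$$
M=\lceil n^{3\delta}\rceil,\qquad q=\frac1{2n},\qquad\lambda=(M/n)^{1/s},\qquad\bar\lambda=(2nM)^{-1/\alpha},\qquad\kappa=2n(M-1)\bar\lambda.
$$

Since $s<\alpha\le1$, we can choose $\delta>0$ so small that, for large $n$,

$$
2M^2\le n,\qquad(\lambda/\bar\lambda)^{1-s}\le1/M.
$$

For each $v\in\{-1,1\}^M$, fix an orthonormal basis $\mathcal Z_v$ of $v^\perp\subset\mathbb R^M$. Let $\mathcal X$ be the disjoint union of $[M]=\{1,\dots,M\}$ and the sets $\mathcal Z_v$. Define $K(x,y)=\langle\phi(x),\phi(y)\rangle$, where

$$
\phi(i)=\sqrt{M\lambda}\,\delta_i\quad(i\in[M]),\qquad\phi(z)=\sqrt\kappa\,z\quad(z\in\mathcal Z_v).
$$

Then $K(x,x)\le1$. The marginal $\mu_v$ spreads mass $1-q$ uniformly on $[M]$ and mass $q$ uniformly on $\mathcal Z_v$. Its covariance operator is

$$
T=(1-q)\lambda I+\bar\lambda\,\Pi_{v^\perp},
$$

where $\Pi_{v^\perp}$ is the orthogonal projection onto $v^\perp$.

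We have $K_\alpha(x,x)=\phi(x)^\top T^{\alpha-1}\phi(x)$. This is at most $2M\lambda^\alpha\le2M^2/n\le1$ on $[M]$, and at most $\kappa\bar\lambda^{\alpha-1}\le1$ on $\mathcal Z_v$. So Assumption 2 holds with $A=1$. Also, $\|\langle u,\phi\rangle\|^2_{[\mathcal H]^s}=u^\top T^{1-s}u$.

*Known marginal.* On $[M]$, every $f^*\in\mathcal F_s(\mu_v)$ has the form $tv+h$ with $h\perp v$ and

$$
\frac1M\sum_ih(i)^2\le\lambda\bar\lambda^{s-1}=\lambda^s(\lambda/\bar\lambda)^{1-s}\le\frac1n.
$$

The statistic $\hat t=\frac1{n(1-q)}\sum_{j:X_j\in[M]}Y_jv_{X_j}$ is unbiased for $t$ and has variance at most $2/n$. Using $\hat tv$ on $[M]$, we get from (1) that

$$
\mathcal R_n(\mu_v)\le(\sqrt2+1)n^{-1/2}+q\le3n^{-1/2}.
$$

*Unknown marginal.* Draw $v$ uniformly and put $t=\frac14\sqrt{M/n}$. Let $f^*=\langle tv/\sqrt{M\lambda},\phi\rangle$. It equals $tv$ on $[M]$ and zero on $\mathcal Z_v$. Its squared norm is at most $t^2\lambda^{-s}\le1$, so it lies in $\mathcal F_s(\mu_v)$.

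All inputs fall in $[M]$ with probability $(1-q)^n\ge\frac12$, whatever $v$ is. Condition on this event. The laws of the data for two vectors $v$ that differ in one coordinate have Kullback–Leibler divergence

$$
\frac nM\,t\ln\frac{1+t}{1-t}\le\frac3{16}.
$$

By Pinsker's inequality, their total variation distance is at most $\frac12$. Any method therefore gets each $v_i$ wrong with conditional probability at least $\frac14$. Its average excess risk is at least $t/16$, which exceeds $n^{-1/2+\delta}$ for large $n$. ∎

### A.4 Proofs for Section 4

*Proof of Theorem 4.1.* Consider the projection estimator $\sum_{j\le m}\big(\frac1n\sum_iY_ie_j(X_i)\big)e_j$. Its $L^2$ bias is at most $B\lambda_{m+1}^{s/2}$, and its variance at $x$ is at most $\frac1n\sum_{j\le m}e_j(x)^2$. Hence

$$
\mathcal R_n\lesssim m^{-s\beta/2}+\theta_m\sqrt{m/n}. \tag{15}
$$

Taking $m\asymp n^{1/(1+s\beta)}$ gives $\mathcal R_n\lesssim n^{-\gamma}$.

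Suppose that $\theta_m\to0$ along a subsequence, and put $n=\lceil\theta_m^2m^{1+s\beta}\rceil$. Then $n\to\infty$, because $\theta_m\ge\theta_1/\sqrt m$. By (15), $n^\gamma\mathcal R_n\lesssim\theta_m^{2\gamma}\to0$. So the condition is necessary.

For the lower bounds, let $m\asymp n^{1/(1+s\beta)}$ be the largest integer with $\sum_{j\le m}\lambda_j^{-s}\le n$. The family $g=(e_j/\sqrt n)_{j\le m}$ is admissible, and $\int|g|\,d\mu\asymp\theta_mn^{-\gamma}$. On a set of full measure,

$$
\sum_{j\le m}e_j^2\le A^2\lambda_m^{-\alpha}\lesssim m^{\alpha\beta}. \tag{16}
$$

We check that the quantity $\omega$ of Lemma A.3 is bounded. If $s\ge\alpha$, then $\omega\le A$.

In the Hölder case, there is $h>0$ such that $|f(x)-f(y)|\le C\|f\|_{\mathcal H}|x-y|^h$ for all $f\in\mathcal H$. Also, $\mathbb E\|\langle\xi,g\rangle\|_{\mathcal H}$ grows at most polynomially in $n$. We can thus replace the supremum in $\omega$, at an expected cost of at most one, by a maximum over polynomially many points that satisfy (16). The Gaussian maximal inequality gives

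$$
\omega\lesssim1+\sqrt{m^{\alpha\beta}\ln n/n}.
$$

This is bounded, because $\alpha\beta<1+s\beta$.

Lemma A.3 now gives $\mathcal R_n\gtrsim\theta_mn^{-\gamma}$, which proves sufficiency. Finally, $\frac1m\sum_{j\le m}e_j^2$ has integral one, so (16) implies $\theta_m\gtrsim m^{-(\alpha\beta-1)/2}$. This gives the last claim. ∎

The two remaining proofs use the following consequence of Bessel's inequality. If $g$ is admissible and $\Pi$ is an orthogonal projection in $L^2$, then

$$
\sum_i\|\Pi g_i\|_{L^2}^2\le\frac{\operatorname{rank}\Pi}n. \tag{17}
$$

*Proof of Proposition 4.2.* For $k=1,2,4,\dots$, let $J_k=\bigcup_{k\le l<2k}I_l$. Then $\mu(J_k)\asymp k^{1-a}$. For $m\ge1$, divide each cube of $J_k$ into about $m$ equal subcubes. Piecewise polynomial approximation gives a subspace of dimension at most $Ckm$ that approximates every $f\in\mathcal H$ with squared $L^2(J_k,\mu)$ error at most

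$$
Ck^{-a}m^{-\beta_0}\sum_{k\le l<2k}\|f\|_{H^r(I_l)}^2. \tag{18}
$$

The zero subspace satisfies (18) with $m=1$. Moreover, $\sum_l\|f\|^2_{H^r(I_l)}\lesssim\|f\|^2_{\mathcal H}$.

*Eigenvalues.* Take $m=(j/k)^{a/\beta_0}$ for $k\le j$, and the zero subspace for $k>j$. The total dimension is $O(j)$ because $a<\beta_0$, and the total squared error is $O(j^{-a})\|f\|_{\mathcal H}^2$. Hence $\lambda_j\lesssim j^{-a}$. Translates of one smooth bump to $I_1,\dots,I_j$ span a space on which $\|f\|^2_{L^2}\gtrsim j^{-a}\|f\|_{\mathcal H}^2$. Hence $\lambda_j\gtrsim j^{-a}$.

*Upper bound.* Let $g$ be admissible and $k_n=n^{1/(1+a)}$. For $k\le k_n$, take $m_k=(nk^{-1-a})^{1/(1+\beta_0)}$. By (17), (18) and Cauchy–Schwarz,

$$
\int_{J_k}|g|\,d\mu\lesssim u_k:=\sqrt{k^{2-a}m_k/n}.
$$

For $k>k_n$, the zero subspace gives the bound $Ck^{1/2-a}$, which decreases geometrically along the dyadic $k$.

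The quantity $u_k$ is a multiple of a power of $k$, and the power is nonzero when $a\ne(2\beta_0+1)/(\beta_0+2)$. The sum over dyadic $k$ is therefore of the order of

$$
u_1+u_{k_n}=n^{-\frac{\beta_0}{2\beta_0+2}}+n^{-\frac{2a-1}{2a+2}}.
$$

*Lower bound.* Fix a dyadic $k\le k_n$, and divide each cube of $J_k$ into about $m_k$ subcubes. In each subcube, place a rescaled bump of height $t=c\sqrt{m_kk^a/n}$. The bumps are orthogonal in $L^2$, and each has squared norm $O(c^2/n)$. Their squared $\mathcal H$ norms sum to $O(km_k^{\beta_0}t^2)=O(c^2)$. For small $c$, the family is admissible and $\int|g|\,d\mu\asymp k^{1-a}t\asymp u_k$.

Take $k=1$ and $k\asymp k_n$, and apply Theorem 3.1. ∎

*Proof of Theorem 4.3.* The space is a disjoint union of blocks $U_k$ and $V_k$, $k\ge1$. The kernel vanishes between different blocks. Within a block it equals $(1+b\,\mathbf 1\{x=y\})/2$. The parameters are as follows.

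| Block | Number of points $M$ | Mass $p$ of each point | $b$ | Values of $f^*$ |
|---|---|---|---|---|
| $U_k$ | $4^k$ | $8^{-k}/2$ | $1$ | $2^{-k/2}/10$ at every point |
| $V_k$ | $2$ | $w_k=\frac1{4k(k+1)}$ | $8^{-k}$ | $\tau_k$ and $-3\tau_k$, with $\tau_k=\frac{8^{-k/2}}{10k}$ |

The squared RKHS norm on a block is $2\min_c\{c^2+b^{-1}\sum_x(f(x)-c)^2\}$. It follows that

$$
\|f^*\|^2_{\mathcal H}\le\sum_k\Big(\frac{2^{-k}}{50}+\frac1{5k^2}\Big)\le1.
$$

A block has the eigenvalue $(M+b)p/2$ on constants, and the eigenvalue $bp/2$ with multiplicity $M-1$. So the number of eigenvalues above a small $\lambda$ is of order $\lambda^{-2/3}$, and $\lambda_j\asymp j^{-3/2}$.

**Step 1: the minimax risk.** Let $g$ be admissible. Apply (17) to a whole block, or only to the constants on it. The block contributes at most

$$
\sqrt{Mp}\,\Big(\min\Big\{\frac Mn,\ \frac1n+bp\Big\}\Big)^{1/2}
$$

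to $\int|g|\,d\mu$. It also contributes at most its mass, since $|g|\le1$. Therefore

$$
\Psi_n\lesssim\sum_k\min\Big\{\frac{2^{k/2}}{\sqrt n},\ \frac{2^{-k/2}}{\sqrt n}+4^{-k}\Big\}+\sum_k\min\Big\{\frac1{k\sqrt n},\frac1{k^2}\Big\}\lesssim n^{-2/5}.
$$

Conversely, take the largest $k$ with $4\cdot32^k\le n$. The $4^k-1$ nonconstant eigenfunctions on $U_k$, divided by $\sqrt n$, form an admissible family. For this family $\int|g|\,d\mu\asymp\sqrt{2^k/n}\asymp n^{-2/5}$. Theorems 3.1 and 3.2 give part 1.

For part 2, let $\hat p_x$ be the empirical mass of $x$ and $\bar Y_x$ the mean label at $x$. On a block whose points have all been observed,

$$
\hat f^{\,\mathrm{sp}}_\nu=\hat L\varphi_\nu(\hat L)\bar Y,\qquad(\hat Lf)(x)=\frac12\sum_y\hat p_yf(y)+\frac b2\,\hat p_xf(x).
$$

The operator $\hat L$ is self-adjoint on $L^2(\hat p)$. None of the events used below depends on $\nu$.

**Step 2: large $\nu$.** Choose $k$ with $16^k\le n<16^{k+1}$. By Chernoff's bound, with probability tending to one, every point of $U_k$ is observed between $2^k/4$ and $16\cdot2^k$ times.

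Given these counts, the variables $2^{k/2}\bar Y_x$ are independent and have bounded fourth moments. By the Berry–Esseen theorem, each is at most $-1$ with probability bounded away from zero. Chebyshev's inequality then gives constants $c_0,C>0$ such that, with probability tending to one:

- at least a fraction $c_0$ of the points of $U_k$ have $\bar Y_x\le-2^{-k/2}$;
- the average of $\bar Y_x^2$ over $U_k$ is at most $C2^{-k}$.

On this block the empirical masses are comparable to one another, and $\hat L\succeq cn^{-3/4}I$. By (2), the average of $(\hat f^{\,\mathrm{sp}}_\nu-\bar Y)^2$ over $U_k$ is at most $C'2^{-k}(n^{3/4}/\nu)^2$.

If $\nu\ge C_1n^{3/4}$ for a large constant $C_1$, at least a fraction $c_0/2$ of $U_k$ therefore receives a negative prediction. Since $f^*>0$ there, the excess risk is at least $c\,2^{-3k/2}\asymp n^{-3/8}$.

**Step 3: small $\nu$.** Let $\nu_0\le\nu\le C_1n^{3/4}$, and choose $k$ with $8^{k-1}<\nu\le8^k$. Then $k=O(\ln n)$ and $\tau_k\gtrsim n^{-3/8}/\ln n$. By Hoeffding's inequality, with probability tending to one,

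$$
\hat p_x=(1+o(1))w_k,\qquad\bar Y_x=f^*(x)+o(\tau_k),
$$

uniformly over all such $k$ and all $x\in V_k$.

On $V_k$, let $\Pi$ be the projection onto constants in $L^2(\hat p)$. The operator $\hat L$ is a multiple of $\Pi$ of order $w_k$, plus an operator of norm $O(8^{-k}w_k)$. Its top eigenvalue is thus of order $w_k$, its other eigenvalue is $O(8^{-k}w_k)$, and its top eigenprojection is $\Pi+O(8^{-k})$. By (2),

$$
\|\hat L\varphi_\nu(\hat L)-\Pi\|\lesssim8^{-k}+\frac1{\nu w_k}+\nu\,8^{-k}w_k\lesssim k^{-2}.
$$

Now $\Pi\bar Y=-(1+o(1))\tau_k$ and $|\bar Y_x|\le4\tau_k$. If $\nu_0$ is a large enough constant, the prediction is therefore negative at both points of $V_k$. The point where $f^*=\tau_k$ is misclassified, and

$$
\mathcal E(\hat f^{\,\mathrm{sp}}_\nu)\ge w_k\tau_k\gtrsim n^{-3/8}(\ln n)^{-3}.
$$

Steps 2 and 3 together prove part 2. ∎
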